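\documentclass{amsart}

\usepackage{amsmath,amssymb,amsfonts}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp thresholds for Liouville's theorem in stochastic approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when stochastic approximation with a rough drift and additive noise obeys Liouville's theorem in the limit. For noise of constant variance the critical H\"older exponent is $1/5$. Above it, the limit compresses volume no faster than the divergence of the drift permits. Below it, a divergence-free drift with a unique volume preserving flow can drive the iterates onto a null set, from every initial condition. For bounded measurable drifts the critical noise amplitude is the stepsize to the power $-1/6$. From that level on, if the divergence is bounded below, the limit solves the original differential equation and no differential inclusion is needed. We also find the threshold for convergence of the whole sequence of iterates to a null set.
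\end{abstract}

\maketitle

\section{Introduction}

The ODE method reduces the study of a stochastic approximation algorithm to that of a differential equation. If the drift is not Lipschitz, this equation can have many solutions. If the drift is discontinuous, the equation is usually replaced by a differential inclusion, which has still more. Borkar and Shah \cite{BS} showed that absolutely continuous noise eliminates some of them. Each iterate has a density, so the algorithm cannot see the values of the drift on a null set, and it follows Filippov rather than Krasovskii solutions.

This raises the question of whether the densities survive in the limit. If they do, the limit solves the differential equation itself, with no convexification. If they also satisfy the bound predicted by Liouville's theorem, the limit is the flow of DiPerna, Lions and Ambrosio whenever that flow is unique. If they do not survive, the algorithm can settle on a set which this flow ignores.

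We answer the question for additive independent noise, with matching theorems and counterexamples. Take noise of constant variance, stepsizes of order $n^{-\gamma}$ with $1/2<\gamma\le1$, and a divergence-free $\alpha$-H\"older drift. On bounded intervals of algorithmic time, collapse onto a null set is possible precisely when $\alpha<1/5$. Convergence of the whole sequence to a closed null set is impossible for $\alpha>1/(6\gamma-1)$ and possible for $\alpha<1/(6\gamma-1)$. More noise lowers both thresholds, and a noise amplitude compatible with the usual summability condition removes the need for any continuity.

Section 2 sets up the problem and reviews related work. The results are stated and proved in Section 3.

\section{Stochastic approximation with rough drift: preliminaries}

We work on the torus $\T^d=\R^d/\Z^d$, $d\ge2$, so that boundedness of the iterates is not an issue. Increments of paths are computed in $\R^d$. For a bounded Borel map $h:\T^d\to\R^d$, consider the Robbins--Monro iteration \cite{RM}
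\begin{equation}\label{SA}
x(n+1)=x(n)+a(n)\big(h(x(n))+M(n+1)\big),\quad n\ge0,
\end{equation}
with
\[
a(n)=a_0(n+1)^{-\gamma},\qquad M(n+1)=a(n)^{-\beta}\xi(n+1),\qquad a_0>0,\quad 0<\gamma\le1,\quad 0\le\beta<\tfrac12 .
\]
The $\xi(n)$ are i.i.d., independent of $x(0)$, and have mean zero and a density in the Schwartz class. The classical case is $\beta=0$. We write $s(n):=a(n)^{1-\beta}$ for the size of the noise in step $n$.

Put $t(n):=\sum_{m<n}a(m)$, let $\bar x(\cdot)$ be the piecewise linear path with $\bar x(t(n))=x(n)$, and set $\bar x^n(t):=\bar x(t(n)+t)$. The noise accumulated by $\bar x^n$ on $[0,T]$ has variance $O(a(n)^{1-2\beta})$. Hence the laws of the $\bar x^n$ are tight in $C([0,\infty);\T^d)$, whatever the laws of the $x(n)$. If $h$ is continuous, their limit points are carried by solutions of
\begin{equation}\label{ode}
\dot X(t)=h(X(t)),
\end{equation}
see \cite{Borkar} for this approach. For discontinuous $h$ one turns to differential inclusions \cite{BHS}. Theorem 3.1 of \cite{BS} says that, under the standard stability, stepsize and moment conditions, iterates whose joint law with the noise is absolutely continuous a.s.\ track solutions of the Filippov inclusion \cite{Filippov}
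\[
\dot X(t)\in F_h(X(t)),\qquad F_h(x):=\bigcap_{|Z|=0}\ \bigcap_{\delta>0}\overline{co}\,h\big(B(x,\delta)\setminus Z\big).
\]
The limiting empirical measures of the iteration are then marginals of stationary solutions of this inclusion \cite{BR,BS}. Convexification is unavoidable at an attracting surface of discontinuity, along which the iterates slide, see \cite{Borkar26}. Elsewhere it can discard most of the information in $h$.\\

\noindent\textbf{Example 1:} Let $B\subset\T$ be a Borel set such that both $B$ and its complement meet every interval in positive measure. Put $h(x_1,x_2)=(1,0)$ for $x_2\in B$ and $(-1,0)$ otherwise. Then \eqref{ode} defines a volume preserving flow of unit speed. Yet $F_h\equiv[-1,1]\times\{0\}$, so every point is a Filippov equilibrium.\\

A \emph{Carath\'eodory solution} of \eqref{ode} is a path with $X(t)-X(0)=\int_0^th(X(u))du$ for all $t$. Our one structural assumption, which rules out attracting jumps, is:\\

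\noindent$(\dagger)$ For some $K\ge0$, $\dv h\ge-K$ in the sense of distributions. That is, $\int h\cdot\nabla F\le K\int F$ for all smooth $F\ge0$.\\

For smooth $h$ satisfying $(\dagger)$, Liouville's theorem says that if $X(0)$ is uniformly distributed, then $X(t)$ has density at most $e^{Kt}$. For rough $h$, a bound of this kind is what singles out the flow in the theory of DiPerna and Lions \cite{DL} and Ambrosio \cite{Ambrosio}. We say that a divergence-free $h$ \emph{has a unique flow} if there is exactly one probability law on Carath\'eodory solutions whose time marginals are all uniform, and under this law $X(t)=\Phi_t(X(0))$ for a Borel map $x\mapsto\Phi_\cdot(x)$. By \cite{Ambrosio}, this holds for bounded divergence-free $h$ of bounded variation.

The closest results for discrete schemes concern the convergence of deterministic Euler type methods to this flow \cite{Cortopassi,Ciampa}. They assume $h\in W^{1,p}$ with $p>1$, and for $p\le d$ they mollify $h$ in order to control the Jacobian of each step. In our setting the map $x\mapsto x+a(n)h(x)$ has no Jacobian, and control must come from the noise. In continuous time, Brownian noise added to a bounded divergence-free drift preserves volume exactly, although its zero noise limit need not be unique \cite{CCS,GGS}. The thresholds below are therefore effects of discretization. That Euler steps distort transport in smooth incompressible flows with small diffusivity is known from \cite{PSZ}.

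\section{Main results}

For $0\le\alpha<1/2$, let $\HH^\alpha$ be the class of Borel vector fields on $\T^d$ with $|h(x)-h(y)|\le C|x-y|^\alpha$ for some $C$ and all $x\ne y$. Thus $\HH^0$ consists of all bounded Borel fields. Define
\begin{equation}\label{theta}
\theta:=2-3(1-2\beta)\,\frac{1-\alpha}{1+\alpha}.
\end{equation}
The two principal cases are
\[
\theta=\frac{5\alpha-1}{1+\alpha}\quad\mbox{if }\beta=0,\qquad\qquad\theta=6\beta-1\quad\mbox{if }\alpha=0.
\]
Let $\Pi_n$ be the law of $\bar x^n$ when \eqref{SA} is started at index $n$ with $x(n)$ uniformly distributed. Our first result concerns bounded intervals of algorithmic time.

\begin{theorem}\label{finite}
\begin{enumerate}
\item Let $\theta\ge0$ and let $h\in\HH^\alpha$ satisfy $(\dagger)$. Then every limit point of $\{\Pi_n\}$ is carried by Carath\'eodory solutions of \eqref{ode}, and its time marginals have densities in $L^2$. If $\theta>0$, the density at time $t$ is at most $e^{Kt}$.
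\item Let $\theta<0$, $d\ge3$, and let the $\xi(n)$ be standard Gaussian. Then there are a continuous divergence-free $h\in\HH^\alpha$ with a unique flow, a compact null set $Z$ and indices $n_k\uparrow\infty$ such that for every $\varepsilon>0$,
\[
\lim_{k\to\infty}\ \sup_{x\in\T^d}P\big(\dist(\bar x^{n_k}(2),Z)>\varepsilon\ \big|\ x(n_k)=x\big)=0.
\]
\end{enumerate}
\end{theorem}

The second concerns a single run of the algorithm from an arbitrary initial law.

\begin{theorem}\label{infinite}
\begin{enumerate}
\item Let $\gamma(1+\theta)>1$ and let $h\in\HH^\alpha$ be divergence-free. Then the densities $\rho_n$ of $x(n)$ satisfy $\sup_{n\ge1}\|\rho_n\|_{L^2}<\infty$. In particular, $P(\dist(x(n),Z)\to0)=0$ for every compact null set $Z$.
\item Let $\gamma(1+\theta)<1$, $\sum_ns(n)^2<\infty$, $d=2$, and let the $\xi(n)$ be standard Gaussian. Then there is a continuous divergence-free $h\in\HH^\alpha$ such that $P(x(n)\to0)>0$ for every initial law, although \eqref{ode} has a unique solution from every point and each nonzero solution stays away from $0$.
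\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Under the hypotheses of Theorem \ref{infinite}(1), every limit law of $\bar x^n$ is carried by Carath\'eodory solutions. If $h$ has a unique flow $\Phi$, then for each $T>0$,
\[
\sup_{t\le T}\dist\big(\bar x^n(t),\Phi_t(x(n))\big)\to0\quad\mbox{in probability}.
\]
If $\Phi$ is also ergodic, then $t(n)^{-1}\sum_{m<n}a(m)\delta_{(x(m),h(x(m)))}\to dx\,\delta_{h(x)}(dz)$ weakly, in probability.
\end{corollary}

For instance, take $\gamma=1$ and $1/6<\beta<1/2$, so that $\sum_ns(n)^2<\infty$. Then the corollary applies to every bounded Borel divergence-free field.

All the proofs are organized around the quantities
\begin{equation}\label{scales}
\ell(n):=a(n)^{\frac{1-2\beta}{1+\alpha}},\qquad\eta(n):=\frac{s(n)^2}{\ell(n)^2},\qquad\mbox{which satisfy}\quad a\ell^\alpha=\eta\ell,\quad\eta^3=a^{1+\theta}.
\end{equation}
Here is the reason. At length $\ell$, the oscillation of the drift balances the noise, and \eqref{SA} looks like an Euler--Maruyama scheme with step $\eta$. In these units its discretization error can produce a mean velocity of order $\eta$, which overtakes diffusion after $\eta^{-3}$ steps. One therefore expects $\sum\eta(n)^3$ to govern the compression of volume.

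Below, $c$ and $C$ denote positive constants that do not depend on the iteration index and may change from line to line. We write $\|\cdot\|$ and $\|\cdot\|_1$ for the norms of $L^2(\T^d)$ and $L^1(\T^d)$.

\subsection{Density estimates}

In this subsection $\theta\ge0$, and $h\in\HH^\alpha$ satisfies $(\dagger)$. Then $\eta(n)\downarrow0$. All indices are assumed to exceed a sufficiently large $n_0$, and we omit an index when it is fixed. Put $S(x):=x+ah(x)$ and $u^*(x):=\sup_{|z|\le s}|u(x+z)|$.

\begin{lemma}\label{euler}
For smooth $F\ge0$,
\[
\int F\circ S\le\big(1+Ka(1+C\eta)\big)\int F+C\eta^2\Big(\ell\|\nabla F\|_1+\ell^2\|(\nabla^2F)^*\|_1\Big).
\]
\end{lemma}

\begin{proof}
Regard $h$ as a periodic field on $\R^d$ and let $h_r$ be its standard mollification at scale $r>0$. Then
\[
|h-h_r|\le Cr^\alpha,\qquad|Dh_r|+|\partial_rh_r|\le Cr^{\alpha-1}.
\]
For $r\ge\ell$, the map $S_r(x):=x+ah_r(x)$ satisfies $|DS_r-I|\le C\eta$. It is thus a diffeomorphism of $\T^d$ with Jacobian $1+O(\eta)$. Define
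\[
\mathcal I(r):=\int(1+a\dv h_r)\,F\circ S_r .
\]
As $r\to\infty$, $h_r$ tends to a constant in $C^1$, so $\mathcal I(r)\to\int F$. Differentiate in $r$ and integrate the term containing $\dv\partial_rh_r$ by parts. The terms of first order in $a$ cancel, leaving
\[
\mathcal I'(r)=a^2\int(\nabla F)\circ S_r\cdot\big((\dv h_r)\,\partial_rh_r-Dh_r\,\partial_rh_r\big).
\]
So $|\mathcal I'(r)|\le Ca^2r^{2\alpha-2}\|\nabla F\|_1$. Since $\alpha<1/2$ and $a^2\ell^{2\alpha-1}=\eta^2\ell$,
\begin{equation}\label{Iell}
\mathcal I(\ell)\le\int F+C\eta^2\ell\|\nabla F\|_1 .
\end{equation}
Next, $|S-S_\ell|\le C\eta\ell\le s$, so Taylor's formula gives
\[
\int F\circ S\le\int F\circ S_\ell+a\int(h-h_\ell)\cdot(\nabla F)\circ S_\ell+C\eta^2\ell^2\|(\nabla^2F)^*\|_1 .
\]
Replacing $(\nabla F)\circ S_\ell$ by $\nabla(F\circ S_\ell)$ costs at most $C\eta^2\ell\|\nabla F\|_1$. After this replacement, $(\dagger)$ and an integration by parts bound the sum of the first two terms by $\mathcal I(\ell)+Ka\int F\circ S_\ell$. Now use \eqref{Iell}.
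\end{proof}

The error in Lemma \ref{euler} involves second derivatives. We absorb it by following the gradient of a solution of the backward equation together with its $L^2$ norm.

\begin{lemma}\label{energy}
Let $n_0\le n\le n'$, let $f$ be bounded and Borel, and put
\[
f_m(x):=E[f(x(n'+1))\,|\,x(m)=x],\qquad T:=\sum_{m=n}^{n'}a(m),\qquad\Sigma:=\sum_{m=n}^{n'}\eta(m)^3 .
\]
Then
\begin{equation}\label{L2}
\|f_n\|\le Ce^{C(KT+\Sigma)}\|f\|,
\end{equation}
and if $f\ge0$,
\begin{equation}\label{L1}
\int f_n\le e^{KT(1+C\eta(n))}\int f+Ce^{C(KT+\Sigma)}\big(\eta(n)+\Sigma\big)^{1/2}\|f\|.
\end{equation}
\end{lemma}

\begin{proof}
At a given index put $Gu(x):=Eu(x+s\xi)$, $|g|_k:=\ell^k\|\nabla^kg\|$, and
\[
\Y(g):=\sum_{k=2}^{d+2}\eta^{k-2}|g|_k^2,\qquad\X(g):=|g|_1^2+\eta\Y(g).
\]
Apply the Sobolev inequality on balls of radius $s$ and integrate over their centres. This gives $\|u^*\|^2\le C\sum_{j=0}^ds^{2j}\|\nabla^ju\|^2$, and hence
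\begin{equation}\label{sob}
\|g^*\|^2\le C\big(\|g\|^2+\eta\X(g)\big),\qquad\ell^2\|(\nabla g)^*\|^2\le C\X(g),\qquad\ell^4\|(\nabla^2g)^*\|^2\le C\Y(g).
\end{equation}
The characteristic function $\varphi$ of $\xi$ decays rapidly, has modulus less than $1$ off the origin, and satisfies $|\varphi(z)|^2\le1-c|z|^2$ near the origin. So $|\varphi(z)|^2(1+c\sum_{k=1}^{d+2}|z|^{2k})\le1$ for all $z$, if $c$ is small. By Parseval's identity, applied to $u$ and to $\nabla u$,
\begin{equation}\label{diss}
\|Gu\|^2+c\eta\X(Gu)\le\|u\|^2,\qquad|Gu|_1^2+c\eta\Y(Gu)\le|u|_1^2 .
\end{equation}
With $G$ and $S$ taken at index $m$, the function $g_m:=Gf_{m+1}$ is smooth and $f_m=g_m\circ S$. Write $\eta_m:=\eta(m)$, and let $|g_m|_1$, $\X_m$, $\Y_m$ be the above quantities for $g_m$ at index $m$.

\smallskip
\emph{Step 1.} We claim that for $m<n'$,
\begin{equation}\label{grad}
|g_m|_1^2+c\eta_m\Y_m\le|g_{m+1}|_1^2+C\eta_{m+1}\X_{m+1}.
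\end{equation}
Write $f_{m+1}=v+r$ with $v:=g_{m+1}\circ S_\ell$, where $S_\ell$ is the diffeomorphism of the previous proof at index $m+1$. Then $|r|\le C\eta\ell\,(\nabla g_{m+1})^*\circ S_\ell$. Also $\ell(m)/\ell(m+1)\le1+Ca(m)\le1+C\eta_m$. Measuring $v$ at index $m$, we get
\[
\|r\|^2\le C\eta_m^2\X_{m+1},\qquad|v|_1^2\le(1+C\eta_m)|g_{m+1}|_1^2 .
\]
By \eqref{diss}, $|Gv|_1^2+c\eta_m\Y(Gv)\le|v|_1^2$ and $|Gr|_1^2+\eta_m\Y(Gr)\le C\|r\|^2/\eta_m$. After an integration by parts, the cross term in $|Gv+Gr|_1^2$ is at most
\[
2|Gv|_2\|r\|\le\tfrac c2\eta_m\Y(Gv)+C\|r\|^2/\eta_m .
\]
Since $\Y_m\le2\Y(Gv)+2\Y(Gr)$ and $\eta_m\le2\eta_{m+1}$, \eqref{grad} follows. From now on fix $c$ so that both \eqref{diss} and \eqref{grad} hold.

\smallskip
\emph{Step 2.} Put $w_m:=\min(1,\sum_{j=m}^{n'}\eta_j)$. Then $\eta_m\le w_m\le w_{m+1}+\eta_m$, and
\begin{equation}\label{weights}
\sum_{m=n}^{n'}\frac{\eta_m^3}{w_m}\le\Sigma+\sum_{m\ge n:\,0<w_m<1}\eta_m^2\le\Sigma+\eta_n .
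\end{equation}
Apply Lemma \ref{euler} to $F=g_m^2$. By \eqref{sob} and $\eta_m\Y_m\le\X_m$,
\[
\|f_m\|^2\le(1+2Ka(m))\|g_m\|^2+C\eta_m^2\Big(\X_m+\|g_m\|\sqrt{\X_m+\Y_m}\Big).
\]
Given $\varepsilon>0$, Young's inequality therefore yields, for $n_0$ large,
\begin{equation}\label{step}
\|f_m\|^2\le(1+\delta_m)\|g_m\|^2+\varepsilon\eta_m(\X_m+w_m\Y_m),\qquad\delta_m:=2Ka(m)+C_\varepsilon\frac{\eta_m^3}{w_m}.
\end{equation}

\smallskip
\emph{Step 3.} For $0<\lambda\le1$ set
\[
\mathcal E_m:=\|g_m\|^2+\lambda w_m|g_m|_1^2,\qquad\mathcal D_m:=c\eta_m(\X_m+\lambda w_m\Y_m).
\]
Add $\lambda w_m$ times \eqref{grad} to the first inequality of \eqref{diss} with $u=f_{m+1}$. The result is
\[
\mathcal E_m+\mathcal D_m\le\|f_{m+1}\|^2+\lambda w_{m+1}|g_{m+1}|_1^2+C\lambda\eta_{m+1}\X_{m+1}.
\]
Choose $\lambda$ with $C\lambda\le c/4$ and use \eqref{step} with $\varepsilon=c\lambda/4$. Then
\[
\mathcal E_m+\mathcal D_m\le(1+\delta_{m+1})\mathcal E_{m+1}+\tfrac12\mathcal D_{m+1},\qquad n\le m<n'.
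\]
As $w_{n'}=\eta_{n'}$, \eqref{diss} gives $\mathcal E_{n'}+\mathcal D_{n'}\le C\|f\|^2$. Iterating and using \eqref{weights},
\begin{equation}\label{total}
\mathcal E_n+\sum_{m=n}^{n'}\mathcal D_m\le Ce^{C(KT+\Sigma)}\|f\|^2 .
\end{equation}
Together with \eqref{step}, this proves \eqref{L2}.

If $f\ge0$, apply Lemma \ref{euler} to $F=g_m$. Since $\int g_m=\int f_{m+1}$ and $\|\cdot\|_1\le\|\cdot\|$, \eqref{sob} gives
\[
\int f_m\le\big(1+Ka(m)(1+C\eta_m)\big)\int f_{m+1}+C\big(\eta_m^3/w_m\big)^{1/2}\mathcal D_m^{1/2}.
\]
Iterate this and use the Cauchy--Schwarz inequality with \eqref{weights} and \eqref{total}. This proves \eqref{L1}.
\end{proof}

\subsection{Carath\'eodory solutions and limiting empirical measures}

\begin{proof}[Proof of Theorem \ref{finite}(1)]
Let $\Pi_n\to\Pi$ along a subsequence, and fix $t>0$. Over indices $m\ge n$ with $t(m)\le t(n)+t$, the sum of $\eta(m)^3$ is at most $(t+1)a(n)^\theta$ for large $n$. By \eqref{L2} and duality, the corresponding $x(m)$ have densities bounded in $L^2$ by a constant $C_t$. So do the marginals of $\Pi$ up to time $t$. If $\theta>0$, passing to the limit in \eqref{L1} gives $E_\Pi f(X(t))\le e^{Kt}\int f$ for continuous $f\ge0$.

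For a continuous field $\tilde h$, the density bound and the vanishing of the noise give
\[
E_{\Pi_n}\Big|X(t)-X(0)-\int_0^t\tilde h(X(u))du\Big|\le tC_t\|h-\tilde h\|+o(1).
\]
The integrand is a nonnegative continuous functional of the path, so the bound passes to $\Pi$. Under $\Pi$, replacing $\tilde h$ by $h$ on the left costs at most $tC_t\|h-\tilde h\|$. Let $\tilde h\to h$ in $L^2$, and then let $t$ run over the rationals.
\end{proof}

\begin{proof}[Proof of Theorem \ref{infinite}(1)]
Here $\theta>0$, $K=0$ and $\sum_n\eta(n)^3<\infty$. Each $\rho_n$ with $n\ge1$ is bounded, being a convolution with a periodized Schwartz function. By \eqref{L2} and duality, $\|\rho_n\|\le C\|\rho_{n_0}\|$ for $n>n_0$. If $Z_\varepsilon$ is the $\varepsilon$-neighbourhood of $Z$, then
\[
P(\dist(x(n),Z)\to0)\le\liminf_nP(x(n)\in Z_\varepsilon)\le C|Z_\varepsilon|^{1/2},
\]
which tends to $0$ with $\varepsilon$.
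\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The law of $\bar x^n$ has density $\rho_n(X(0))$ with respect to $\Pi_n$. Thus
\begin{equation}\label{dom}
E|\Psi(\bar x^n)|\le C\big(E_{\Pi_n}\Psi^2\big)^{1/2}
\end{equation}
for bounded Borel functionals $\Psi$. Taking $\Psi$ continuous shows that each limit law of $\bar x^n$ is absolutely continuous with respect to a limit point of $\{\Pi_n\}$. This gives the first claim.

If $h$ has a unique flow, Theorem \ref{finite}(1) shows that $\Pi_n$ converges to the law $\Pi$ of $\Phi_\cdot(x)$ with $x$ uniform. Let $B$ be the set of paths with $\sup_{t\le T}\dist(X(t),\Phi_t(X(0)))\ge\delta$. By Lusin's theorem, $x\mapsto\Phi_\cdot(x)$ is continuous on a compact set $\Gamma$ of measure at least $1-\varepsilon$. The set $B\cap\{X(0)\in\Gamma\}$ is closed and $\Pi$-null, so $\limsup_n\Pi_n(B)\le\varepsilon$. Hence $\Pi_n(B)\to0$, and \eqref{dom} gives the second claim.

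It follows that for continuous $F$,
\[
\limsup_nE\Big|\frac1T\int_0^TF(\bar x^n(t))dt-\int F\Big|\le C\Big\|\frac1T\int_0^TF\circ\Phi_t\,dt-\int F\Big\| .
\]
If $\Phi$ is ergodic, the right side tends to $0$ as $T\to\infty$. Cutting $[0,t(n)]$ into blocks of length $T+o(1)$, we obtain $t(n)^{-1}\sum_{m<n}a(m)F(x(m))\to\int F$ in mean. The bound on $\|\rho_m\|$ extends this to bounded Borel $F$, in particular to $F(x)=f(x,h(x))$ with $f$ continuous.
\end{proof}

\subsection{A spurious drift}

For the two counterexamples the noise is standard Gaussian and $\gamma(1+\theta)<1$. Their hypotheses persist under a small increase of $\alpha$, so we may and do assume $\alpha>0$. Then $1+\theta>0$, $\eta(n)$ decays like a power of $n$, and $n\eta(n)^3\to\infty$.

We first find planar periodic flows with zero mean in which the Euler--Maruyama scheme acquires a mean velocity. The method combines the correctors of periodic homogenization \cite{BLP} with the error expansion of Talay and Tubaro \cite{TT}. Write $\nabla^\perp:=(-\partial_2,\partial_1)$ and
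\[
\psi(q):=\cos q_1\cos q_2+\sin2q_2,\qquad\psi_1(q):=-\tfrac1{2\pi}\psi(2\pi q),\qquad\psi_2(q):=\tfrac13\psi_1(3q_2,-3q_1).
\]
For $A\in\R^2$, let $b_A:=A_1\nabla^\perp\psi_1+A_2\nabla^\perp\psi_2$, a field on $\T^2$.

\begin{lemma}\label{cell}
There are smooth $\R^2$-valued maps $V(A)$ and $\Theta(A,\tau,q)$, the latter periodic in $q$ and zero for $A=0$, with the following properties. If $\delta_0:=\tau b_A(q)+\sqrt\tau\,\xi$, then uniformly in $q$, $|A|\le1$ and $0<\tau\le1$,
\begin{equation}\label{corr}
E\big[\delta_0+\Theta(A,\tau,q+\delta_0)\big]-\Theta(A,\tau,q)=\tau^2V(A)+O(\tau^3).
\end{equation}
Moreover, $A\cdot V(A)\ge|A|^4/16$ for all sufficiently small $A$.
\end{lemma}

\begin{proof}
For smooth periodic $f$ we have $Ef(q+\delta_0)=f+\tau\mathcal L_Af+\tau^2\mathcal M_Af+O(\tau^3)$, where
\[
\mathcal L_A:=\tfrac12\Delta+b_A\cdot\nabla,\qquad\mathcal M_A:=\tfrac12\,b_A\otimes b_A:\nabla^2+\tfrac12\,b_A\cdot\nabla\Delta+\tfrac18\Delta^2 .
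\]
Since $b_A$ is divergence-free, $\mathcal L_A$ is invertible on smooth functions of mean zero, by the Lax--Milgram lemma and elliptic regularity. The inverse depends smoothly on $A$. Define $\chi_A$, $\tilde\chi_A$ of mean zero and $V(A)$ by
\[
\mathcal L_A\chi_A=-b_A,\qquad V(A):=\int\mathcal M_A\chi_A=\frac12\int b_A\otimes b_A:\nabla^2\chi_A,\qquad\mathcal L_A\tilde\chi_A=V(A)-\mathcal M_A\chi_A .
\]
Then $\Theta:=\chi_A+\tau\tilde\chi_A$ satisfies \eqref{corr}.

For small $A$, $\chi_A=-2\Delta^{-1}b_A+O(|A|^2)$ in every $C^k$. If $b=\nabla^\perp\phi$, then $\sum_{i,j}\partial_i\partial_j(b_ib_j)=-2\det\nabla^2\phi$. Hence
\[
V(A)=\mathcal Q(A_1\psi_1+A_2\psi_2)+O(|A|^4),\qquad\mathcal Q(\phi):=2\big\langle\det(\nabla^2\phi)\,\Delta^{-1}\nabla^\perp\phi\big\rangle,
\]
where $\langle\cdot\rangle$ is the average over a period. We compute
\begin{align*}
\det\nabla^2\psi&=\tfrac12(\cos2q_1+\cos2q_2)+2\cos q_1(\sin q_2+\sin3q_2),\\
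\Delta^{-1}\nabla^\perp\psi&=\tfrac12\big(\cos2q_2-\cos q_1\sin q_2,\ \sin q_1\cos q_2\big),
\end{align*}
so $\mathcal Q(\psi)=(-\frac14,0)$. The cubic form $\mathcal Q$ is invariant under $\phi\mapsto k^{-1}\phi(k\,\cdot)$ and commutes with rotation by a right angle. Thus $\mathcal Q(\psi_1)=(\frac14,0)$ and $\mathcal Q(\psi_2)=(0,\frac14)$.

The frequencies of $\psi_1$ are $(\pm1,\pm1)$ and $(0,\pm2)$, and those of $\psi_2$ are $(\pm3,\pm3)$ and $(\pm6,0)$. No three frequencies involving both lists sum to zero, so there are no mixed terms. Therefore $V(A)=\frac14(A_1^3,A_2^3)+O(|A|^4)$, which gives the last claim.
\end{proof}

Next we let $A$ vary slowly in space, so that the iterates descend a prescribed potential. Fix $R\ge1$ and smooth functions $U$ and $\zeta\ge0$ on $\R^2$, bounded together with each of their derivatives. Given a large $n$, write $\eta=\eta(n)$ and choose lengths $\ell$ and $L$ with
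\begin{equation}\label{tuning}
\ell(n)/2\le\ell\le2\ell(n),\qquad N:=\eta L/\ell\in[1,\eta^{-1/2}].
\end{equation}
With $A:=-\zeta\nabla U$, define the divergence-free field
\begin{equation}\label{field}
v(y):=\ell^{1+\alpha}\,\nabla^\perp\big[A_1(y/L)\psi_1(y/\ell)+A_2(y/L)\psi_2(y/\ell)\big].
\end{equation}
Since $|v|\le C\ell^\alpha$ and $|Dv|\le C\ell^{\alpha-1}$, its $\alpha$-H\"older constant is bounded independently of $n$.

\begin{lemma}\label{drift}
Suppose that $\sup\zeta|\nabla U|$ is sufficiently small in terms of $R$. For large $n$ there are functions $W_m$ on $\R^2$, with Lipschitz constant at most $C/L$, such that for $n/R\le m\le Rn$ and $z:=y/L$:
\begin{enumerate}
\item $|W_m(y)-U(z)|\le C/N$, and $W_m(y)=U(z)$ if $\zeta(z)=0$;
\item we have
\[
EW_{m+1}\big(y+a(m)v(y)+s(m)\xi\big)-W_m(y)\le\frac{s(m)^2}{L^2}\Big(\tfrac12\Delta U-cN\zeta^3|\nabla U|^4+CN^{-1/5}\Big)(z).
\]
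\end{enumerate}
\end{lemma}

\begin{proof}
Put $\Lambda:=L/\ell=N/\eta$, $q:=y/\ell$, $\tau_m:=s(m)^2/\ell^2$ and $\lambda_m:=(\ell/\ell(m))^{1+\alpha}$. Both $\tau_m/\eta$ and $\lambda_m$ are bounded above and below in terms of $R$, and $a(m)\ell^{\alpha-1}=\tau_m\lambda_m$. Define
\[
H_m(z,q):=\nabla U(z)\cdot\Theta(\lambda_mA(z),\tau_m,q),\qquad W_m(y):=U(z)+\Lambda^{-1}H_m(z,q).
\]
The Lipschitz bound and (1) are immediate. Since $\lambda_m$ and $\tau_m$ change by $O(1/n)=O(\eta^3)$ in one step, $W_{m+1}-W_m=O(\eta^3/\Lambda)$ uniformly.

Let $e:=\sqrt{\zeta(z)}\,|\nabla U(z)|$. A nonnegative function with bounded second derivatives satisfies $|\nabla\zeta|\le C\sqrt\zeta$, so $|A|+|\nabla U||\nabla A|\le Ce$ at $z$. Consequently $\nabla_qH_m$, $\nabla_zH_m$ and $\nabla_q\nabla_zH_m$ are $O(e)$ at $(z,q')$, uniformly in $q'$.

In one step, $q$ and $z$ change by $\delta$ and $\delta/\Lambda$. Here $\delta$ differs from $\delta_0:=\tau_mb_{\lambda_mA(z)}(q)+\sqrt{\tau_m}\,\xi$ by a deterministic vector of size $O(\eta|\nabla A(z)|/\Lambda)$. In particular $E\delta=O(\eta)$ and $E[\delta\otimes\delta]=\tau_mI+O(\eta^2)$. Taylor's formula gives
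\begin{align*}
EU(z+\delta/\Lambda)-U(z)&=\frac{\nabla U\cdot E\delta_0}{\Lambda}+\frac{\tau_m}{2\Lambda^2}\Delta U+O\Big(\frac{\eta}{\Lambda^2}\big(e+\eta+\Lambda^{-1}\big)\Big),\\
E\big[H_m(z+\delta/\Lambda,q+\delta)-H_m(z,q+\delta)\big]&=\frac{E[\nabla_zH_m(z,q+\delta)\cdot\delta]}{\Lambda}+O\Big(\frac\eta{\Lambda^2}\Big)=O\Big(\frac\eta\Lambda\big(e+\Lambda^{-1}\big)\Big),\\
E\big[H_m(z,q+\delta)-H_m(z,q+\delta_0)\big]&=O(e\eta/\Lambda).
\end{align*}
By \eqref{corr},
\[
\nabla U\cdot E\delta_0+EH_m(z,q+\delta_0)-H_m(z,q)=\tau_m^2\,\nabla U\cdot V(\lambda_mA)+O(\eta^3).
\]
Now $\tau_m/\Lambda^2=s(m)^2/L^2$, and each of $\eta$, $\Lambda^{-1}$ and $\eta^2\Lambda$ is at most $1/N$. So the left side of (2) equals
\[
\frac{s(m)^2}{L^2}\Big(\tfrac12\Delta U+\tau_m\Lambda\,\nabla U\cdot V(\lambda_mA)+O(e+1/N)\Big).
\]
By Lemma \ref{cell} the middle term is at most $-2cN\zeta^3|\nabla U|^4$. As $e^6\le C\zeta^3|\nabla U|^4$, half of it absorbs the term $O(e)$ up to an error $CN^{-1/5}$.
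\end{proof}

In both constructions we add up smooth divergence-free fields, at most one of which is nonzero at any point. If their $\alpha$-H\"older constants are at most $C$, that of the sum is at most $2C$.

\subsection{A spurious trap}

\begin{proof}[Proof of Theorem \ref{infinite}(2)]
We surround the origin by annular walls which the iterates cross inwards but hardly ever outwards.

Choose $\nu>0$ with $3\nu<1-\gamma(1+\theta)$ and $6\nu<\gamma(1+\theta)$. Define $\mu$ by $2\mu:=2\gamma(1-\beta)-\gamma(1+\theta)-2\nu$. It is positive because $\sum s(n)^2<\infty$ means $2\gamma(1-\beta)>1$. Put $L_j:=4^{-j}$, $n_j:=\lceil4^{j/\mu}\rceil$ and $N_j:=\eta(n_j)L_j/\ell(n_j)$. By \eqref{scales}, for large $j$,
\begin{equation}\label{trap}
cn_j^\nu\le N_j\le Cn_j^\nu\le\eta(n_j)^{-1/2},\qquad\sum_{n_j\le m<n_{j+1}}\frac{s(m)^2}{L_j^2}\ge c\,\frac{n_j\eta(n_j)^3}{N_j^2}\ge cn_j^\nu .
\end{equation}
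Take $R:=2\cdot4^{1/\mu}$ and $U(z):=-1/|z|$ for $10^{-2}\le|z|\le10^2$, extended smoothly. Take $\zeta$ small, positive on $\{1/2<|z|<1\}$ and zero elsewhere. Let $v_j$ and $W^j_m$ be given by \eqref{field} and Lemma \ref{drift} for $(n,\ell,L)=(n_j,\ell(n_j),L_j)$. The lemma applies for $n_{j-1}\le m\le n_{j+1}$.

Let $h$ be the periodic extension of $\sum_{j\ge j_0}v_j$, with $j_0$ large. It is divergence-free, lies in $\HH^\alpha$, and is smooth on $\T^2\setminus\{0\}$. It vanishes on a sequence of annuli shrinking to $0$, which gives the assertions about \eqref{ode}. We follow the iterates in $\R^2$. The next two estimates hold for large $j$, conditionally on any value of $x(n_{j-1})$.

\smallskip
\emph{Outward crossings.} Let $B_j$ be the event that between indices $n_{j-1}$ and $n_{j+1}$ the iterates pass from $\{|x|\le0.6L_j\}$ to $\{|x|\ge0.9L_j\}$. A given step is longer than $0.05L_j$ with probability at most $Ce^{-cL_j^2/s(n_j)^2}\le Ce^{-cN_j}$. If there is no such step, $B_j$ requires a stretch that starts at a radius in $[0.6L_j,0.65L_j]$ and first leaves the band $\{0.6L_j\le|x|<0.9L_j\}$ at a radius in $[0.9L_j,L_j]$. Along this stretch, $W^j_m(x(m))$ increases by at least $0.4$.

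In the band, the increment of $W^j_m(x(m))$ has conditional mean at most $-cN_js(m)^2/L_j^2$. It is also a Lipschitz function of $\xi(m+1)$ with constant $Cs(m)/L_j$. Recall that $Ee^{F(\xi)-EF(\xi)}\le e^{\mathrm{Lip}(F)^2/2}$ for Lipschitz $F$ (Theorem 5.5 of \cite{BLM}). So for a small constant $c'>0$, the process $\exp(c'N_jW^j_m(x(m)))$, stopped on leaving the band, is a supermartingale. The maximal inequality and a union bound over the start of the stretch give
\[
P(B_j)\le Cn_je^{-cN_j}.
\]

\smallskip
\emph{Inward crossings.} Let $B_j'$ be the event that $x(m)$ lies in $\mathcal A_j:=\{0.6L_{j+1}\le|x|\le L_j\}$ for all $n_j\le m\le n_{j+1}$. Consider the uniformly bounded functions
\[
\widehat W_m:=W^j_m+4\big(W^{j+1}_m-U(\cdot/L_{j+1})\big).
\]
Let $x\in\mathcal A_j$. If $|x|\ge3L_j/8$, then $h(x)=v_j(x)$ and $\widehat W_m=W^j_m$ on the ball $B(x,L_j/8)$. Otherwise $h(x)=v_{j+1}(x)$ and, by the homogeneity of $U$, $\widehat W_m=4W^{j+1}_m$ on that ball. A step leaves the ball with probability $O(s(m)^4/L_j^4)$, and $\Delta U=-|z|^{-3}$ in the relevant range. By Lemma \ref{drift}, the increment of $\widehat W_m(x(m))$ therefore has conditional mean at most $-s(m)^2/(4L_j^2)$ when $x(m)\in\mathcal A_j$. Optional stopping and \eqref{trap} give
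\[
P(B_j')\le Cn_j^{-\nu}.
\]

\smallskip
Both bounds are summable. Choose $J$ so that their sum over $j\ge J$ is at most $1/2$. As the noise has full support, with positive probability $|x(n_{J-1})|\le0.6L_J$ and none of the events $B_j$, $B_j'$ with $j\ge J$ occurs. On this event, suppose that $|x(m)|\le0.6L_j$ for some $m\in[n_{j-1},n_j]$, as is true for $j=J$. Then the iterates stay in $\{|x|<0.9L_j\}$ from $m$ to $n_{j+1}$. At some index in $[n_j,n_{j+1}]$ they are outside $\mathcal A_j$, hence in $\{|x|\le0.6L_{j+1}\}$. By induction, $x(n)\to0$.
\end{proof}

\subsection{Collapse in finite time}

\begin{proof}[Proof of Theorem \ref{finite}(2)]
It suffices to treat $d=3$, since further coordinates can be given zero drift. Write $x=(u,y)\in\T\times\T^2$. We take $h=(1,v(u,y))$ with $\dv_yv=0$. The coordinate $u$, lifted to $\R$, serves as a clock, and it is independent of the noise in $y$.

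The field $v$ is built from slabs of two kinds. In a \emph{sorting slab}, the spurious drift gathers the iterates near a fine lattice. A sequence of \emph{packing slabs} then moves neighbourhoods of the lattice points next to one another. The packing follows the construction of Kumar \cite{Kumar}.

Fix $0<\nu<\min(-\theta/2,(1+\theta)/6)$, and put
\[
\kappa:=\nu/30,\qquad L_j:=2^{-j},\qquad r_j:=\tfrac14L_j^{1+\kappa},\qquad T_j:=L_j^{1-\alpha-\kappa}.
\]
Let $Q_j\subset\T^2$ be the union of the closed squares of half-side $r_j$ centred at the points of $L_j(\Z+\frac12)^2$. Its area tends to $0$.

For large $n$, let $a,s,\eta$ denote the values at $n$. Choose a power of two $\ell\in[\ell(n)/2,2\ell(n)]$, and choose $J=J(n)$ so that $N:=\eta L_J/\ell$ lies in $[a^{-\nu},2a^{-\nu}]$. Then \eqref{tuning} holds with $L=L_J$, and
\begin{equation}\label{rates}
\frac{s^2}{aL_J^2}\ge ca^{\theta+2\nu}\to\infty,\qquad L_J\ge\ell\ge a/2,\qquad\frac\ell{r_J}\le C\eta a^{-\kappa}\to0 .
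\end{equation}
Since $s^2/a\to0$, the first relation shows that $J(n)\to\infty$.

We run the iteration from index $n$, with $u(n)\in[-2,0]$, for five units of algorithmic time. The indices involved are at most $Rn$ for a fixed $R$. With probability tending to one, the clock stays within $o(1)$ of $u(n)+t(m)-t(n)$ and each of its steps is shorter than $\ell$. The latter holds because $a\le s\le C\ell\sqrt\eta$ and the noise is Gaussian. We discard the exceptional event. All estimates below are uniform in $x(n)$.

\smallskip
\emph{Step 1: sorting.} Let $v^n$ be the periodic field \eqref{field} with $L=L_J$, with $\zeta$ a small positive constant, and with $U(z):=\cos^4\pi z_1+\cos^4\pi z_2$. Fix $\sigma>0$. On a slab $[u_0-2\sigma,u_0]\subset[\frac12,1]$ put $v(u,y):=\omega(u)v^n(y)$. Here $\omega$ is smooth, odd about the midpoint and zero near the ends, with $|\omega|\le1$, $|\omega'|\le C/\ell$, and $\omega=1$ on $[u_0-\sigma+\ell,u_0-\ell]$. The H\"older constant of $v$ is bounded independently of $n$ and $\sigma$. Since $\int\omega=0$, the flow of \eqref{ode} across the slab is the identity in $y$.

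Let $m_1$ be the first index with $u(m_1)\ge u_0-\ell$, so that $|u(m_1)-u_0|\le\ell$. We claim that $P(y(m_1)\notin Q_J)\to0$ as $n\to\infty$, whatever $v$ is outside the slab. Condition on the clock. During the last $\sigma/2$ units of time before $m_1$, it lies in the region where $\omega=1$. For $U_1(z)=\cos^4\pi z$ we have
\[
\tfrac12U_1''+U_1\le6\pi^2\cos^2\pi z\,\sin^2\pi z\le C|U_1'|^{2/3}.
\]
Hence $\frac12\Delta U-cN|\nabla U|^4\le-U+CN^{-1/5}$. Throughout this period, Lemma \ref{drift} gives, for the conditional expectations,
\[
EW_{m+1}(y(m+1))\le\Big(1-\frac{s(m)^2}{L_J^2}\Big)EW_m(y(m))+C\frac{s(m)^2}{L_J^2}N^{-1/5}.
\]
By \eqref{rates}, $EU(y(m_1)/L_J)\le Ca^{\nu/5}+C\exp(-c\sigma a^{\theta+2\nu})$. Outside $Q_J$ we have $U(y/L_J)\ge c(r_J/L_J)^4\ge ca^{4\kappa}$. As $4\kappa<\nu/5$, Markov's inequality proves the claim.

\smallskip
\emph{Step 2: packing.} Define $\delta>0$ by $r_j=2(1+2\delta)r_{j+1}$. By cutting off linear stream functions, choose a smooth matrix function $\mathsf B$ on $\R^2$ with divergence-free columns, equal to $I$ for $|z|_\infty\le1+\delta$ and to $0$ for $|z|_\infty\ge1+2\delta$.

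Each dyadic cell of side $L_j$ contains four squares of $Q_{j+1}$. Relative to the centre of the cell, their centres are $(\pm L_j/4,\pm L_j/4)$. Move these along the diagonals to $(\pm r_j/2,\pm r_j/2)$ by smooth curves $p(t)$. Take the curves constant outside a compact subinterval of $(0,T_j)$, with $|\dot p|\le CL_j/T_j\le C$ and $|\ddot p|\le CL_j/T_j^2$. Packing slab $j$ is an interval $[u_j,u_j+T_j]$ carrying the field
\[
v(u_j+t,y):=\sum_p\mathsf B\Big(\frac{y-p(t)}{r_{j+1}}\Big)\dot p(t).
\]
The four terms belonging to a cell are supported in its four quarters. So the flow translates each square rigidly and maps $Q_{j+1}$ into $Q_j$. Since $L_j/T_j\le Cr_j^\alpha$, we have $|v|\le Cr_j^\alpha$ and $|Dv|\le Cr_j^{\alpha-1}$, including the derivative in $u$.

Place packing slabs $J-1,J-2,\dots,J'$ consecutively after the sorting slab, where $J'$ is fixed and the last slab ends at some $u\le1$. Assume only that elsewhere $v$ obeys the common bound on the fields of all our slabs. We claim that with probability tending to one, $y\in Q_{J'}$ when the clock first passes the end of slab $J'$.

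Fix a small $\varepsilon>0$. By \eqref{rates}, $2\ell\le\varepsilon r_j$ for all $j\le J$ when $n$ is large. Suppose that $|u(m)-u_j|\le\ell$ and $y(m)\in Q_{j+1}$ at a stopping index $m$. By Doob's inequality, the partial sums of the noise over the next $2T_j$ units of time stay below $\varepsilon r_j$, except with probability
\[
C\varepsilon^{-2}\,\frac{s^2}{a}\,\frac{T_j}{r_j^2}\le C\varepsilon^{-2}\ell^{1+\alpha}L_j^{-1-\alpha-3\kappa}.
\]
The sum of these bounds over $j<J$ is at most $C\varepsilon^{-2}\eta a^{-3\kappa}$, which tends to $0$.

Assume that the partial sums do stay below $\varepsilon r_j$. Let $t$ be the time elapsed since $m$, and let $p$ be the curve of the square containing $y(m)$. Then $|u-u_j-t|\le2\varepsilon r_j$. We show by induction that, up to the first index at which $u\ge u_j+T_j$,
\begin{equation}\label{follow}
\big|y-y(m)-p(t)+p(0)\big|\le C\varepsilon r_j ,
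\end{equation}
with $C$ independent of $\varepsilon$ and $j$. The steps with $t\le2\varepsilon r_j$ contribute $O(\varepsilon r_j)$, since $v$ and $\dot p$ are bounded. At later steps the clock is inside the slab. If $\varepsilon$ is small, \eqref{follow} gives $|y-p(u-u_j)|_\infty\le(1+\delta)r_{j+1}$, so the drift equals $\dot p(u-u_j)$. This differs from the values of $\dot p$ over the current step by $O(\varepsilon r_j/T_j)$, with a constant independent of the one in \eqref{follow}. Summing these errors and adding the noise proves \eqref{follow} at the next index.

At the exit, $t\ge T_j-2\varepsilon r_j$, so $|y-p(T_j)|_\infty\le(1+\delta)r_{j+1}$ and $y\in Q_j$. The clock is then within $\ell$ of $u_{j-1}$. Starting from Step 1, downward induction on $j$ proves the claim.

\smallskip
\emph{Step 3: assembly.} Choose $J_0$ with $\sum_{j\ge J_0}T_j<1/4$. Block $k\ge1$ consists of a sorting slab with $\sigma=2^{-k-3}$ and $n=n_k$, followed by packing slabs $J_k-1,\dots,J_{k-1}$, where $J_k:=J(n_k)>J_{k-1}$. Block $1$ ends at $u=1$, and block $k+1$ ends where block $k$ begins. The blocks accumulate at some $u_*\in(1/2,1)$. Put $v=0$ for $0\le u\le u_*$. Then $h\in\HH^\alpha$ is divergence-free, and it is smooth off the plane $\{u=u_*\}$.

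Let $\Gamma_k$ be the image of $Q_{J_{k-1}}$ under the flow from the end of block $k$ to $u=1$. The flow across block $k$ maps $Q_{J_k}$ into $Q_{J_{k-1}}$, so the compact sets $\Gamma_k$ decrease. Since the flow preserves area, $\Gamma:=\bigcap_k\Gamma_k$ is null.

We choose the $n_k$ inductively. Blocks $1,\dots,k-1$ form a fixed smooth field. By the usual Gronwall argument, the iterates follow its flow from the end of block $k$ to $u=1$, with an error that vanishes in probability as $n_k\to\infty$. This is uniform over the choice of the remaining blocks, because their fields are uniformly bounded and the clock spends a vanishing time to the left of that end after first passing it. By Steps 1 and 2, we can thus take $n_k>n_{k-1}$ so large that the following holds for every $x(n_k)$ with $u(n_k)\in[-2,0]$ and every choice of the later blocks. With probability at least $1-1/k$, $\dist(y,\Gamma_k)\le1/k$ when the clock first passes $1$.

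Let $Z$ be the union of the plane $\{u=u_*\}$ and the arcs of trajectories over $u_*<u<u_*+1$ that meet $\{1\}\times\Gamma$. It is compact and null. Take any sequence of starting points $x(n_k)$, lifted so that $u(n_k)\in[u_*-2,u_*-1]$. Since $h$ is continuous, each limit law of $\bar x^{n_k}$ is carried by solutions of \eqref{ode}. By the choice of $n_k$, these solutions meet $\{1\}\times\Gamma$. At time $2$ their clock lies in $[u_*,u_*+1]$, so they are in $Z$. This proves the limit in the theorem.

\smallskip
\emph{Step 4: uniqueness of the flow.} Label the arcs of trajectories over $u_*<u<u_*+1$ by their position $y$ at $u=1$. The supports in packing slab $j$ sweep an area $O(r_j/L_j)$, which is summable in $j$. By the Borel--Cantelli lemma, the set $\mathcal G$ of labels of arcs that are moved by only finitely many packing slabs has full measure.

For $y\in\mathcal G$, the position of the arc at the ends of the slabs is eventually constant as $u\downarrow u_*$. Call this value $\Xi(y)$. It is the point at which the arc leaves the plane. On each of an increasing sequence of sets exhausting $\mathcal G$, the map $\Xi$ agrees with an area preserving diffeomorphism. So $\Xi$ is injective and measure preserving, and its range has full measure.

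Continue a trajectory that reaches the plane at $\Xi(y)$ along the arc labelled $y$. This defines almost everywhere a volume preserving flow $\Phi$. Conversely, consider any law on solutions with uniform marginals. At rational times its paths a.s.\ avoid the null union of the arcs with labels outside $\mathcal G$. As $\Xi$ is injective, they must follow $\Phi$.
\end{proof}

\begin{remark}
For $\alpha=0$ and $\beta<1/6$, redefine the field just constructed to be zero on $Z$. This changes neither $\Pi_n$ nor $F_h$. The limit paths spend an interval of time in $Z$ with $\dot u=1$, so they are Filippov solutions but not Carath\'eodory solutions. Thus for bounded measurable drifts satisfying $(\dagger)$ in dimension $d\ge3$, with Gaussian noise, the differential inclusion can always be replaced by \eqref{ode} exactly when $\beta\ge1/6$.
\end{remark}

\begin{remark}
Our noise is more special than that of \cite{BS}: Lemma \ref{energy} uses the fact that its law does not depend on the state. We have not treated general martingale difference noise, the borderline $\gamma(1+\theta)=1$ in Theorem \ref{infinite}, or the case $d=2$ of Theorem \ref{finite}(2).
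\end{remark}

\end{document}
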